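\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\vE}{\mathbf{E}}
\newcommand{\vG}{\mathbf{G}}
\newcommand{\vH}{\mathbf{H}}
\newcommand{\vM}{\mathbf{M}}
\newcommand{\vP}{\mathbf{P}}
\newcommand{\vR}{\mathbf{R}}
\newcommand{\vU}{\mathbf{U}}
\newcommand{\vV}{\mathbf{V}}
\newcommand{\vW}{\mathbf{W}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\vY}{\mathbf{Y}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\bH}{\overline{\vH}}
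\newcommand{\bE}{\overline{\vE}}
\newcommand{\hH}{\widehat{\vH}}
\newcommand{\hR}{\widehat{\vR}}
\newcommand{\hU}{\widehat{\vU}}
\DeclareMathOperator{\Var}{Var}

\title{Exponential Noise Amplification in Control-Variate Training\\
of Deep Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The control variate estimator (CVE) allows a graph convolutional network to be
trained with a small number $D$ of sampled neighbors per node. It is known to
converge for every $D$, with SGD and with Adam-type optimizers, but the
guarantees do not determine how the cost depends on the depth $K$. We show that
for networks with nonexpansive layers the worst-case number of iterations is
$\exp(\Theta(K/D))$, up to polynomial factors. The lower bound holds for
one-dimensional logistic regression on a star graph of polynomial size, where
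plain neighbor sampling is exact. It applies to every learning rate, every
momentum parameter and every bounded adaptive preconditioner, and it shows that
the training loss grows for exponentially many iterations. The cause is that the
CVE stores its own sampling noise in the historical embeddings and samples it
again. We then show that momentum removes the obstruction when it is applied to
the history. A balanced moving average with weight $\gamma$ reduces the exponent
to $\gamma K/D$. With $\gamma=1/K$, one sampled neighbor per layer gives
complexity polynomial in the depth on every graph.
\end{abstract}

\section{Introduction}

A graph convolutional network (GCN) \cite{KW} computes the embedding of a node
from the embeddings of its neighbors. With $K$ layers, a single prediction can
therefore involve exponentially many nodes. Sampling $D$ neighbors per node
\cite{HYL} reduces this number, but it biases the gradient, so $D$ cannot be
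small. The control variate estimator (CVE) of Chen, Zhu and Song \cite{CZS} was
designed to remove this conflict. It keeps a table of historical embeddings at
each layer and samples only the difference between current and stored values.
With SGD it converges for any $D$. Noel, Mancino-Ball and Xu \cite{NMX} extended
the guarantee to Heavy-Ball SGD, AMSGrad and AdaGrad, and obtained the rate
$O(1/\sqrt T)$ after $T$ iterations.

Both analyses rest on the estimate that the bias of the gradient is at most a
constant times the learning rate. Since the purpose of the CVE is to avoid a
cost that is exponential in the depth, it matters how this constant depends on
$K$. If each layer expands distances, then even the exact loss can be
exponentially ill-conditioned. We therefore ask the question for networks whose
layers are nonexpansive. There exact gradient descent needs a number of
iterations polynomial in $K$. Does the CVE with a small $D$ do as well? If not,
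can momentum or adaptivity make up the difference?

\subsection{Contributions}

We answer both questions negatively for the method of \cite{CZS,NMX}, find the
correct dependence on depth, and give a modification that removes it.

First, we prove that CVE training can require $\exp(\Omega(K/D))$ iterations
(Theorem~\ref{thm:lower}). The instance has one trainable weight, a smooth convex
loss, bounded stochastic gradients and $8K^2D$ nodes. It defeats all learning
rates and momentum parameters at once, and all Adam-type preconditioners with a
given condition number. Plain neighbor sampling has no error on this instance,
so the failure is caused by the variance reduction itself.

Second, we prove a matching upper bound $\exp(O(K/D))$ on every graph
(Theorems~\ref{thm:key} and~\ref{thm:rate}), up to factors polynomial in $K$, the
inverse accuracy and the time needed to refresh the tables. In the worst case,
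the CVE thus needs on the order of $K/\log K$ sampled neighbors per node to
converge in polynomially many iterations.

Third, we change only the way the tables are written. If every entry is updated
at the same rate by a moving average with weight $\gamma$, the factor becomes
$\exp(O(\gamma K/D))$. The choice $\gamma=1/K$ and $D=1$ gives a method that
evaluates $2K$ nodes per iteration and has polynomial complexity. The exponent
$\gamma K/D$ is also attained by the mean squared error of the embeddings
(Theorem~\ref{thm:sharp}).

The mechanism is as follows. Entries of a table are written at different times,
so they carry different realizations of the sampling noise. A later iteration
subtracts $D$ of these entries from the mean of the table. This creates new
noise, which is written into the tables of the layers above. The variance $v_k$
at layer $k$ then behaves like the solution of
$v_k\approx v_0+D^{-1}\sum_{j<k}v_j$, where $v_0$ comes from the motion of the
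weights. The main work in the lower bound is to show that this growth occurs with
high probability, although the optimizer reacts to the noise, and that it
prevents training.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of
a Jacobian. Row $v$ of a matrix $\vY$ is $\vY_v$. Quotients and square roots of
vectors act entrywise. The $\sigma$-field generated by everything drawn before
iteration $t$ is $\cF_t$.

\subsection{Outline}

Section~\ref{sec:form} describes the model and the algorithms, and
Section~\ref{sec:related} discusses earlier work. The results are stated in
Section~\ref{sec:results}, and Section~\ref{sec:concl} concludes. The longer
proofs are in Appendix~\ref{app}.

\section{Formulation of GCN Training and the Algorithms}\label{sec:form}

Consider an undirected graph on a set $\cV$ of $n$ nodes. Let $\cN_v$ consist of
$v$ and its neighbors, and put $d_v=|\cN_v|$ and $m=\sum_vd_v$. A GCN starts from
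the features $\vX$ and applies $\vH\mapsto\sigma(\vP\vH\vW^{(k)})$ for
$k=0,\dots,K-1$. Here $\vP[v,u]=(d_vd_u)^{-1/2}$ for $u\in\cN_v$, and the other
entries vanish. We let the weights be functions of a parameter vector $\theta$,
which allows for fixed or normalized layers.

Divide the embeddings of node $v$ by $s_v=\sqrt{d_v/2}$. This turns $\vP$ into
the averaging matrix $\vR$, with $\vR[v,u]=1/d_v$ for $u\in\cN_v$. The network
becomes
\begin{equation}\label{eq:exact}
\vH^{(1)}_v=\phi_{0,v}(\theta),\qquad \vU^{(k)}=\vR\vH^{(k)},\qquad
\vH^{(k+1)}_v=\phi_{k,v}(\vU^{(k)}_v,\theta),\quad 1\le k<K,
\end{equation}
where $\phi_{0,v}(\theta)=\sigma((\vP\vX)_v\vW^{(0)})/s_v$ and
$\phi_{k,v}(u,\theta)=\sigma(s_vu\vW^{(k)})/s_v$. Our upper bounds hold for
general maps $\phi_{k,v}$. Given a set $\cV_\cL$ of labeled nodes with losses
$f_v$, the training objective is
\begin{equation}\label{eq:loss}
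F(\theta)=\frac1{|\cV_\cL|}\sum_{v\in\cV_\cL}f_v\big(\vH^{(K)}_v(\theta)\big).
\end{equation}

\subsection{Neighbor Sampling}

At each iteration, a minibatch of $B$ labeled nodes is drawn uniformly with
replacement. For each layer $k$ and node $v$, a uniform subset
$S^{(k)}_v\subseteq\cN_v$ of size $\min(D,d_v)$ is drawn. All draws are
independent. Row $v$ of the matrix $\hR^{(k)}$ averages over $S^{(k)}_v$, so
$\EE\hR^{(k)}=\vR$. In the original coordinates this is the sampled propagation
matrix of \cite{NMX}, with the self-loop counted as a neighbor so that it is
unbiased.

The receptive field $\vr^{(K)}$ is the minibatch, and
$\vr^{(k)}=\vr^{(k+1)}\cup\bigcup_{v\in\vr^{(k+1)}}S^{(k)}_v$.

\subsection{Control Variate Estimator}

Let $\bH^{(k)}$ be the matrix of historical embeddings at layer $k$, which we call
\emph{table $k$}. The CVE sets $\hH^{(1)}=\vH^{(1)}(\theta)$ and computes
\begin{equation}\label{eq:cve}
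\hU^{(k)}=\hR^{(k)}\big(\hH^{(k)}-\bH^{(k)}\big)+\vR\bH^{(k)},\qquad
\hH^{(k+1)}_v=\phi_{k,v}\big(\hU^{(k)}_v,\theta\big).
\end{equation}
As in \cite{NMX}, the input features are aggregated exactly. An implementation
computes only the rows it needs. In the analysis, \eqref{eq:cve} defines these
\emph{fresh} embeddings at all nodes. The stochastic gradient $\vG_t$ is the
gradient of the minibatch average of $f_v(\hH^{(K)}_v)$, with the tables treated
as constants.

\subsection{Adam-type Methods with Two History Rules}

Algorithm~\ref{alg} can be run with either of the following rules.

\begin{description}
\item[(O) Overwrite.] Set $\bH^{(k)}_v\leftarrow\hH^{(k)}_v$ for all $1\le k<K$ and
$v\in\vr^{(k)}$. With this rule, Algorithm~\ref{alg} is the method of \cite{NMX}.
\item[(M) Balanced momentum.] Fix $\gamma\in(0,1]$. Draw a node $v_K$ with
probabilities $d_v/m$. For $k=K-1,\dots,1$, choose $v_k$ uniformly from
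$S^{(k)}_{v_{k+1}}$, and with probability $1/d_{v_k}$ set
\[
\bH^{(k)}_{v_k}\leftarrow(1-\gamma)\bH^{(k)}_{v_k}+\gamma\hH^{(k)}_{v_k}.
\]
\end{description}
The walk in (M) is stationary. Hence every entry of every table is written with
the same probability $1/m$.

\begin{algorithm}[h]
\caption{Adam-type CVE training with history rule (O) or (M)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\theta_1$, $T$, learning rate $\alpha>0$, momentum
$\beta_1\in[0,1)$, preconditioning maps $\Phi_t$
\State Set $\vM_0=0$ and $\bH^{(k)}=\vH^{(k)}(\theta_1)$ for $1\le k<K$
\For{$t=1,\dots,T$}
\State Draw the minibatch and the neighbor samples
\State Evaluate \eqref{eq:cve} at $\theta_t$ and compute $\vG_t$
\State $\vM_t=\beta_1\vM_{t-1}+(1-\beta_1)\vG_t$,\quad
$\vV_t=\Phi_t(\vG_1,\dots,\vG_t)$
\State $\theta_{t+1}=\theta_t-\alpha\vM_t/\sqrt{\vV_t}$
\State Write the fresh embeddings into the tables by rule (O) or (M)
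\EndFor
\State \textbf{Return} $\theta_\tau$, with $\tau$ uniform on $\{1,\dots,T\}$
\end{algorithmic}
\end{algorithm}

With rule (M) and $B=D=1$, an iteration needs fresh embeddings along only two
walks, which costs at most $2K$ node evaluations. The products $\vR\bH^{(k)}$ can
be stored. A write at $v_k$ changes $d_{v_k}$ of their rows and happens with
probability $1/d_{v_k}$. So after initialization the expected cost of an iteration
depends on neither $n$ nor the degrees.

\section{Related Works}\label{sec:related}

The closest works are \cite{CZS} and \cite{NMX}. Cong, Ramezani and Mahdavi
\cite{CRM} add a second control variate for the layerwise gradients and obtain a
faster rate in $T$. These are upper bounds with constants that depend on the
network. We know of no earlier lower bound on the dependence of CVE training on
depth.

GNNAutoScale \cite{Fey} and LMC \cite{LMC} aggregate over full neighborhoods and
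substitute stored embeddings for nodes outside the minibatch. They do not subtract
stored values, so Theorem~\ref{thm:lower} does not apply to them, but their
aggregation is not unbiased. LMC reaches an $\epsilon$-stationary point in
$O(\epsilon^{-6})$ iterations.

The idea of applying momentum to embeddings is due to GraphFM \cite{GraphFM}. Its
sampled variant feeds the moving average itself to the next layer, and its
guarantee is $O(\epsilon^{-(K+2)})$ iterations. Averaged baselines have also been
used as recursive control variates in extensive-form games \cite{DSB}. What we add
is the balanced rule (M) and an energy argument that makes it stable at every
depth.

For multi-level compositional optimization, there are methods whose exponent of
$\epsilon$ does not depend on the number of levels \cite{BGN}. Their oracle samples
a whole level, rather than one node of it. Multilevel Monte Carlo gives unbiased
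estimates of nested expectations without tables, at a cost exponential in the
depth \cite{SW}.

Our passage from a bias bound to a convergence rate follows the moving-average
analysis of Guo et al.\ \cite{Guo}. The amplification that we study is analogous
to the bullwhip effect in supply chains, where each stage forecasts from the noisy
output of the previous stage \cite{CDRS}.

\section{Convergence Results}\label{sec:results}

\subsection{Assumptions}

\begin{assumption}[nonexpansive smooth layers]\label{as:net}
There is $L\ge1$ such that the following hold on convex sets that contain all
exact and estimated arguments. The layers satisfy $\|\partial_u\phi_{k,v}\|\le1$
and $\|\partial_\theta\phi_{k,v}\|\le L$, and both Jacobians are $L$-Lipschitz in
$(u,\theta)$. Each $\nabla f_v$ is $L$-Lipschitz and has norm at most $L$. Finally,
$\Delta:=F(\theta_1)-\inf F<\infty$.
\end{assumption}

An example is a $\tanh$ network whose weights have spectral norm at most one and
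bounded first and second derivatives in $\theta$. Then $L$ is polynomial in the
width, the degrees and the feature norms, and does not depend on $K$.

\begin{assumption}[bounded preconditioner]\label{as:pre}
There are $\nu>0$ and $\kappa\ge1$ such that every entry of $\sqrt{\vV_t}$ lies in
$[\nu,\kappa\nu]$.
\end{assumption}

SGD and Heavy-Ball SGD have $\kappa=1$. When the gradients are bounded, Adam,
AMSGrad and the averaged form of AdaGrad in \cite{NMX} satisfy the assumption once
$\nu^2$ is added to $\vV_t$. We write
\[
a=\alpha/(\kappa\nu),
\]
so that the entries of $\alpha/\sqrt{\vV_t}$ lie in $[a,\kappa a]$.

\subsection{A Lower Bound for All Adam-type Optimizers}

Given $K$, $D$ and $\kappa$, put
\begin{equation}\label{eq:par}
n=8K^2D,\qquad p=\frac1{64nDK^2},\qquad \delta=\frac p{64\kappa}.
\end{equation}
The \emph{star instance} has one hub joined to $n-1$ leaves. The features are the
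scalars $\vX_v=s_v$ and the activation is the identity. The weight
$\vW^{(0)}=\theta=w\in\RR$ is trained. The other weights are fixed at $1$, so these
layers only propagate, as in SGC and APPNP \cite{SGC,APPNP}. In the form
\eqref{eq:exact},
\[
\phi_{0,v}(w)=w,\qquad \phi_{k,v}(u,w)=u.
\]
Two leaves are labeled. They have the cross-entropy loss $\log(1+e^z)-yz$, with
targets $y=1$ and $y=1-2\delta$. Every exact embedding equals $w$, so
\[
F(w)=\log(1+e^{-w})+\delta w .
\]
Assumption~\ref{as:net} holds with $L=1$. The smoothness and bounded gradient
assumptions of \cite{NMX} also hold globally, with constants at most $1$.

\begin{theorem}[Exponential lower bound]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $D\ge2$,
$B\ge1$, $\kappa\ge1$ and $K\ge\max\{2,\,CD\log(KB\kappa)\}$, and put
$T_*=e^{cK/D}$. Run Algorithm~\ref{alg} with rule \textup{(O)} on the star instance
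from $w_1=0$, with any $\alpha>0$, any $\beta_1\in[0,1)$ and any maps $\Phi_t$ that
satisfy Assumption~\ref{as:pre}.
\begin{enumerate}
\item[(a)] With probability at least $1-e^{-cK}$,
\[
F(w_{t+1})\ge\frac{a(1-\beta_1^t)}{\kappa K^{13}}\;t
\qquad\text{for all }K^{13}\le t\le T_* .
\]
\item[(b)] For every $T\le T_*$, the output satisfies
$\EE|F'(w_\tau)|^2\ge\kappa^{-3}K^{-26}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\begin{remark}
Fix $D$, $\beta_1$, $\nu$ and $\kappa$, and use the learning rate $\alpha=1/\sqrt T$
of \cite{NMX} with $T=\lfloor T_*\rfloor$. By part (a), the loss starts at $\log2$
and ends at $e^{\Omega(K)}$. Without the control variate, every sampled average on
this instance equals $w$, and the minibatch gradient is exact.
\end{remark}

\begin{remark}
Lemma~6 of \cite{NMX} bounds the bias by a multiple of $\alpha$. The coefficient in
its proof is linear in $K$ and the epoch length, times a constant described as
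universal. Combining Theorem~3 of \cite{NMX} with part (b) shows that any valid
coefficient is $e^{\Omega(K/D)}$ on the star instance. That constant must therefore
depend exponentially on the depth. There is no conflict with convergence as
$T\to\infty$ for a fixed network.
\end{remark}

\subsection{A General Upper Bound}

The upper bound involves a refresh time $J$. For rule (O), let $\pi^{(K)}$ be
uniform on $\cV_\cL$, let $\pi^{(k)}=\pi^{(k+1)}\vR$, and set
\[
\gamma=\chi=1,\qquad
J^2=\max_{1\le k<K}\ \sum_{v:\,\pi^{(k)}_v>0}
\frac{\pi^{(k)}_v}{\PP(v\in\vr^{(k)})^2}.
\]
If all nodes are labeled, each probability in this sum is at least $1/n$, so
$J\le n$. The same is true on the star instance. For rule (M), let
$\pi^{(k)}_v=d_v/m$ for all $k$, and set
\[
J=m/\gamma,\qquad \chi=m/|\cV_\cL|.
\]
Let $\vb_t=\EE[\vG_t\mid\cF_t]-\nabla F(\theta_t)$ be the bias.

\begin{theorem}[Key inequality]\label{thm:key}
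Under Assumption~\ref{as:net}, the vectors $\vG_t$ and $\nabla F$ have norm at most
$g=KL^2$, and $\nabla F$ is Lipschitz with constant $\rho=4K^3L^4$. For either
history rule, every graph and all $B,D\ge1$,
\[
\sum_{t=1}^T\EE\|\vb_t\|^2\le\Xi^2\sum_{t=1}^T\EE\|\theta_{t+1}-\theta_t\|^2,
\qquad \Xi=8K^4L^4\sqrt\chi\,J\,e^{4\gamma K/D}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:key}. It yields one rate for all the
preconditioners in Assumption~\ref{as:pre}, including that of Adam.

\begin{theorem}[Convergence rate]\label{thm:rate}
Under Assumptions~\ref{as:net} and~\ref{as:pre}, run Algorithm~\ref{alg} with
$\beta_1=1-1/\sqrt T$ and $\alpha=\nu/(4\rho\sqrt T+4\Xi)$. Then
\[
\EE\|\nabla F(\theta_\tau)\|^2\le
\frac{8\kappa(\rho\Delta+g^2)}{\sqrt T}+\frac{8\kappa\Delta\,\Xi}{T}.
\]
\end{theorem}

\begin{proof}
Write $\nabla_t=\nabla F(\theta_t)$, $\nabla_0=\nabla_1$, $\mu=1-\beta_1$ and
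$S=\sum_{t\le T}\EE\|\theta_{t+1}-\theta_t\|^2$. The polarization identity for the
inner product with weights $\alpha/\sqrt{\vV_t}$ gives
\[
2\langle\nabla_t,\theta_{t+1}-\theta_t\rangle\le
-a\|\nabla_t\|^2+\kappa a\|\vM_t-\nabla_t\|^2
-\frac{\|\theta_{t+1}-\theta_t\|^2}{\kappa a}.
\]
By smoothness and summation,
\begin{equation}\label{eq:descent}
a\sum_t\EE\|\nabla_t\|^2\le2\Delta+\kappa a\sum_t\EE\|\vM_t-\nabla_t\|^2
-\Big(\frac1{\kappa a}-\rho\Big)S .
\end{equation}
With $\xi_s=\vG_s-\EE[\vG_s\mid\cF_s]$, the momentum recursion gives
\[
\vM_t-\nabla_t=-\beta_1^t\nabla_1+\sum_{s=1}^t\beta_1^{t-s}
\big(\beta_1(\nabla_{s-1}-\nabla_s)+\mu\vb_s+\mu\xi_s\big).
\]
Apply Young's convolution inequality to the gradient differences and to the biases,
and use orthogonality for the $\xi_s$. Together with Theorem~\ref{thm:key}, this
gives
\[
\sum_t\EE\|\vM_t-\nabla_t\|^2\le
4\big(g^2/\mu+\rho^2S/\mu^2+\Xi^2S+\mu g^2T\big).
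\]
Our choice of $\alpha$ means that $1/(4\kappa a)=\rho/\mu+\Xi$. Hence the total
coefficient of $S$ in \eqref{eq:descent} is negative. Drop this term and divide by
$aT$.
\end{proof}

\subsection{The Two History Rules}

Table~\ref{tab} collects the consequences. On the star instance with rule (O), and
with $K$ as in Theorem~\ref{thm:lower}, the best tuning needs $\exp(\Theta(K/D))$
iterations to reach $\EE|F'(w_\tau)|^2\le\frac12\kappa^{-3}K^{-26}$. So for $D\ge2$,
and with the other parameters polynomial in $K$, rule (O) has polynomial worst-case
iteration complexity if and only if $D=\Omega(K/\log K)$.

Rule (M) with $\gamma=1/K$ and $B=D=1$ has $\Xi=8e^4K^5L^4m\sqrt\chi$. For fixed $L$,
$\kappa$ and $\Delta$, it reaches $\EE\|\nabla F(\theta_\tau)\|^2\le\epsilon^2$ in
$O(K^6\epsilon^{-4}+K^5m\sqrt\chi\,\epsilon^{-2})$ iterations on every graph. Each
iteration takes $O(K)$ node operations in expectation.

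\begin{table}[h]
\centering
\caption{Worst-case dependence on depth, up to polynomial factors.}\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
History rule & Sampled neighbors & Iterations & Theorem\\
\midrule
(O) & $D\ge2$ & $\exp(\Theta(K/D))$ & \ref{thm:lower}, \ref{thm:rate}\\
(M) & $D\ge1$ & $\exp(O(\gamma K/D))$ & \ref{thm:rate}\\
(M), $\gamma=1/K$ & $D=1$ & $1$ & \ref{thm:rate}\\
\bottomrule
\end{tabular}
\end{table}

Our last result shows that balancing alone does not stop the amplification. The
weight $\gamma$ must be small, and the error bound behind Theorem~\ref{thm:key}
(Lemma~\ref{lem:track}) has the right exponent for all $\gamma$ and $D$, up to a
constant factor.

\begin{theorem}[Sharpness of the exponent]\label{thm:sharp}
Take $\phi_{0,v}(w)=w$ and $\phi_{k,v}(u,w)=u$, use rule \textup{(M)}, and let the
weight follow the prescribed path $w_t=\alpha t$. Then
\[
\liminf_{t\to\infty}\EE\big(\hH^{(K)}_v-w_t\big)^2\ge(\alpha J)^2(A-1)
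\]
in each of the following cases.
\begin{enumerate}
\item[(i)] The graph is complete with $n\ge2$, $D=1$, $v$ is any node, and
$A=\big(1-\frac\gamma2(1-\frac1n)\big)^{-(K-1)}$.
\item[(ii)] The graph is a star with $n\ge2D$, $D\ge2$, $v$ is a leaf, and
$A=\big(1+\frac\gamma{128D}\big)^{\lfloor(K-1)/2\rfloor}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. In case (i) with $\gamma=1$ and $n$ large,
the bound nearly doubles with each layer, so the effect is substantial already at
moderate depth.

\section{Conclusion}\label{sec:concl}

The CVE amplifies its own noise. Even for nonexpansive networks, this makes the
worst-case number of iterations $\exp(\Theta(K/D))$, whatever momentum or bounded
adaptivity the optimizer uses. A balanced moving average on the history removes the
exponential factor and keeps the aggregation unbiased.

The results have the following limits. The constants in Theorem~\ref{thm:lower} are
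far from optimal, and it says nothing about the two-layer networks tested in
\cite{NMX}. Its instance has fixed hidden weights, and the base learning rate is
constant during a run. For rule (M) we prove sharpness for the embedding error, but
not for the iteration count. Finally, the upper bound is designed for the dependence
on depth. It does not improve on full-batch training in its dependence on the size
of the graph.

\appendix
\section{Proofs of Lemmas and Theorems}\label{app}

We use two classical inequalities.
\begin{description}
\item[Azuma--Hoeffding \cite{Hoe}.] If $\xi_1,\dots,\xi_N$ are adapted indicators,
each with conditional mean at least $q$ given the past, then
$\PP(\sum_i\xi_i\le qN-x)\le e^{-2x^2/N}$ for $x\ge0$.
\item[Erd\H os--Littlewood--Offord \cite{Erd}.] If $|x_1|,\dots,|x_N|\ge\ell>0$ and the
signs are independent and uniform, then $\sum_i\pm x_i$ lies in a given open interval
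of length $2\ell$ with probability at most
$2^{-N}\binom N{\lfloor N/2\rfloor}\le N^{-1/2}$.
\end{description}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix the absolute constants
\[
q=10^{-3},\qquad \eta=q/192,\qquad b=\lceil4\cdot10^4/\eta\rceil,\qquad
c=\min\{q^2/16,\ 1/(32b)\}.
\]
We take $C$ large in terms of these. In particular $K/D$ exceeds any absolute
constant that we need, and $1/p=512K^4D^2\le K^6$. We regard the algorithm as running
for all $t\ge1$.

Let $o$ be the hub, and write $S^j=S^{(j)}_o$ for its samples. Since $D\ge2$, each
leaf samples its whole neighborhood. So all leaves have the same fresh embedding at
layer $k$, which we call $z^k$, or $z^k_t$ at iteration $t$. It does not depend on
the minibatch. For $k\le K-2$,
\begin{equation}\label{eq:field}
\vr^{(k)}=\vr^{(K)}\cup\{o\}\cup S^k\cup\dots\cup S^{K-2},\qquad |\vr^{(k)}|\le KD.
\end{equation}
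The noise that the hub draws from table $j$ is
\[
\zeta^j=\frac1n\sum_{u\in\cV}\bH^{(j)}_u-\frac1D\sum_{u\in S^j}\bH^{(j)}_u .
\]

\begin{lemma}\label{lem:struct}
We have $z^1=z^2=w$, and for $3\le k\le K$,
\[
z^k=w+\sum_{j=1}^{k-2}c_{j,k}\zeta^j .
\]
Here $c_{j,k}\in[\frac14,\frac12]$ depends only on the events $\{o\in S^i\}$ with
$j<i\le k-2$. Consequently, if $\Sigma_j$ is the empirical variance of the $n$
entries of table $j$, then
\begin{equation}\label{eq:var}
\EE[z^k_t\mid\cF_t]=w_t,\qquad
\Var(z^k_t\mid\cF_t)\ge\frac{n-D}{16D(n-1)}\sum_{j=1}^{k-2}\Sigma_j .
\end{equation}
\end{lemma}

\begin{proof}
Let $x^i$ be the fresh embedding of the hub, and let
$\omega_i=\mathbf 1\{o\in S^i\}/D\le\frac12$. Then $x^1=z^1=w$ and
\[
z^{i+1}=\tfrac12(z^i+x^i),\qquad x^{i+1}=(1-\omega_i)z^i+\omega_ix^i+\zeta^i .
\]
Downward induction on $i$ gives
$z^k=(1-h_i)z^i+h_ix^i+\sum_{j=i}^{k-2}h_{j+1}\zeta^j$, where $h_{k-1}=\frac12$ and
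$h_i=\frac12(1-h_{i+1})+\omega_ih_{i+1}$. This recursion preserves
$[\frac14,\frac12]$. Take $i=1$ and $c_{j,k}=h_{j+1}$.

Given $\cF_t$, the variable $\zeta^j$ has mean zero and is independent of the samples
at other layers. So the summands are centered and orthogonal. Sampling without
replacement gives $\Var(\zeta^j\mid\cF_t)=\Sigma_j(n-D)/(D(n-1))$, and
\eqref{eq:var} follows.
\end{proof}

In particular $\partial z^K/\partial w=1$. If $\bar y_t\in[1-2\delta,1]$ is the mean
target in the minibatch, then
\begin{equation}\label{eq:G}
G_t=(1+e^{-z^K_t})^{-1}-\bar y_t,\qquad |G_t|\le1,\qquad
-G_t\ge\tfrac12\mathbf 1\{z^K_t\le0\}-2\delta .
\end{equation}

A large variance could come from rare events, so we propagate a more robust property.
Call a table \emph{$(\lambda,\varrho)$-spread} if, for every $x\in\RR$, at least
$\varrho n$ leaves have entries at distance greater than $\lambda$ from $x$. The next
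lemma says that spread tables produce noise.

\begin{lemma}\label{lem:noise}
Condition on $\cF_t$ and fix $x\in\RR$.
\begin{enumerate}
\item[(a)] If table $1$ is $(\lambda,\frac1{384})$-spread and $k\ge3$, then
$|z^k_t-x|>\lambda/(8D)$ with probability at least $q$.
\item[(b)] If the tables in a set $\cB$ of $bD$ layers are $(\lambda,\eta)$-spread and
$k\ge\max\cB+2$, then $|z^k_t-x|>4\lambda$ with probability at least $\frac12$.
\end{enumerate}
\end{lemma}

\begin{proof}
In part (a) put $\cB=\{1\}$. With probability at least $1-KD/n\ge\frac78$, the hub
belongs to no $S^j$ with $j\in\cB$. Condition on this event and on all $S^j$ with
$j\notin\cB$. The coefficients in Lemma~\ref{lem:struct} are now fixed.

Generate each $S^j$, $j\in\cB$, by drawing $D$ disjoint pairs of leaves uniformly and
then choosing one leaf of each pair by a fair coin. Call a pair \emph{wide} if its
two entries in table $j$ differ by more than $\lambda$. In a
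$(\lambda,\varrho)$-spread table, each pair is wide with probability at least
$\varrho$. Given the pairs, $z^k_t$ is a constant plus a sum with independent uniform
signs. The coefficient of a wide pair exceeds $\lambda/(8D)$ in absolute value.

For (a), suppose the first pair is wide. Then, whatever the other signs are, one
choice of its sign gives $|z^k_t-x|>\lambda/(8D)$. The probability is therefore at
least $\frac78\cdot\frac1{384}\cdot\frac12\ge q$.

For (b), the number $Z$ of wide pairs has mean at least $\eta bD^2$. It is a sum of
independent variables with values in $[0,D]$, one for each layer, so
$\Var Z\le D\,\EE Z$. By Chebyshev's inequality, $Z\ge\eta bD^2/2$ except with
probability $4/(\eta bD)\le\frac18$. The interval $[x-4\lambda,x+4\lambda]$ is covered
by $33D$ open intervals of length $\lambda/(4D)$. Fix the signs of the pairs that are
not wide. By the Erd\H os--Littlewood--Offord inequality, $z^k_t$ falls in this
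interval with probability at most $33D(\eta bD^2/2)^{-1/2}\le\frac14$. The three
failure probabilities sum to at most $\frac12$.
\end{proof}

Conversely, noise produces spread tables. Alternating the two steps doubles the scale
about every $bD$ layers. Put
\[
I=\Big\lfloor\frac K{4bD}\Big\rfloor,\qquad
\lambda_0=\frac{a(1-\beta_1)\delta}{3B},\qquad
\lambda_i=\frac{2^i\lambda_0}{32D}\quad(1\le i\le I).
\]
Let $\Lambda_t$ be the largest range, that is, maximum entry minus minimum entry,
among tables $1,\dots,K-2$ at the start of iteration $t$.

\begin{lemma}\label{lem:amp}
Except with probability $(K+1)T_*e^{-q^2K/8}$, we have $\Lambda_t\ge\lambda_I$ for all
$K^2\le t\le T_*$.
\end{lemma}

\begin{proof}
Put $\cB_0=\{1\}$. Choose sets $\cB_1,\dots,\cB_I$, each of $bD$ consecutive layers,
with $\min\cB_i=\max\cB_{i-1}+2$. All these layers are at most $K/2$. Let
$q_0=\frac12$ and $q_i=q$ for $i\ge1$. Say that \emph{stage $i$ holds at time $t$} if
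every table in $\cB_i$ is $(\lambda_i,q_i/192)$-spread at the start of iteration $t$.

\emph{Step 1: written values survive.} Call iteration $s$ \emph{retained} if at least
$KD/6$ leaves belong to $\bigcup_{K/2\le j\le K-2}S^j$ at iteration $s$ and to no
receptive field at iterations $s+1,\dots,s+K-1$. This event depends only on the
minibatches and samples, which are independent across iterations. Condition on those
of the later iterations, and reveal the $N\ge KD/3$ relevant draws of iteration $s$
one at a time.

A draw is bad if it repeats an earlier one or lies in one of the later receptive
fields, which contain the hub. By \eqref{eq:field}, at most $K^2D=n/8$ nodes are bad.
Each draw is uniform on at least $n/2$ nodes, so it is bad with conditional
probability at most $\frac14$. By Azuma--Hoeffding, at least half the draws are good
except with probability $e^{-N/8}\le e^{-K/12}$. In that case $s$ is retained.

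\emph{Step 2: consecutive values differ.} For $k\in\cB_i$, say that $z^k$ \emph{jumps}
at time $s$ if $|z^k_s-z^k_{s-1}|>2\lambda_i$. Let $\xi^k_s$ be the indicator that
$z^k$ jumps at $s$ or, when $i\ge1$, that stage $i-1$ fails at $s$. For $i\ge1$,
Lemma~\ref{lem:noise} with $x=z^k_{s-1}$ gives $\EE[\xi^k_s\mid\cF_s]\ge q$.

For $i=0$ we have $z^1=w$. Switching the first node of the minibatch at iteration
$s-1$ to the other labeled leaf changes $M_{s-1}$ by $2(1-\beta_1)\delta/B$. So one of
the two equally likely choices gives
\[
|w_s-w_{s-1}|\ge a|M_{s-1}|\ge a(1-\beta_1)\delta/B>2\lambda_0 .
\]
Thus $\xi^1_s$ is $\cF_s$-measurable and $\EE[\xi^1_s\mid\cF_{s-1}]\ge\frac12$.

In both cases, for each $t>K$, Azuma--Hoeffding gives
\begin{equation}\label{eq:jumps}
\sum_{s=t-K+1}^{t-1}\xi^k_s\ge q_iK/2
\end{equation}
except with probability $e^{-q^2K/8}$.

\emph{Step 3: induction on the stage.} Outside an event of the stated probability,
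all iterations $s\le T_*$ are retained, and \eqref{eq:jumps} holds for all layers in
all $\cB_i$ and all $K<t\le T_*$. We show that stage $i$ then holds for
$(i+1)K<t\le T_*$.

Fix such a $t$, a layer $k\in\cB_i$ and $x\in\RR$. If $i\ge1$, stage $i-1$ holds at all
times in \eqref{eq:jumps} by induction. So for every $i$ the sum counts actual jumps.
At each jump, one of the two values is farther than $\lambda_i$ from $x$, and each
value takes part in at most two jumps. Hence at least $q_iK/4$ of the values
$z^k_{t-K},\dots,z^k_{t-1}$ are farther than $\lambda_i$ from $x$.

Since $k\le K/2$, each of these values was written at the retained leaves of its
iteration, and is still there at time $t$. These sets of leaves are disjoint. This
gives at least $q_iK^2D/24=q_in/192$ leaves, so stage $i$ holds. Finally
$(I+1)K<K^2$, and a table in stage $I$ has range at least $\lambda_I$.
\end{proof}

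The noise need not be symmetric. The next lemma shows that it is nevertheless negative
often enough.

\begin{lemma}\label{lem:tail}
$\PP(z^K_t\le w_t-p\Lambda_t\mid\cF_t)\ge p$.
\end{lemma}

\begin{proof}
Condition on $\cF_t$, and put $X=z^K_t-w_t$ and $\Lambda=\Lambda_t$. By
Lemma~\ref{lem:struct}, $\EE X=0$ and $|X|\le K\Lambda/2$, so we may assume
$\Lambda>0$. A table with range $\Lambda$ has empirical variance at least
$\Lambda^2/(2n)$. So \eqref{eq:var} gives $\EE X^2\ge\Lambda^2/(64nD)$. The negative
part $X_-$ therefore satisfies
\[
\EE X_-=\tfrac12\EE|X|\ge\frac{\EE X^2}{K\Lambda}\ge pK\Lambda .
\]
Also $\EE X_-\le\frac12pK\Lambda+\frac12K\Lambda\,\PP(X_-\ge\frac12pK\Lambda)$. Hence
this last probability is at least $p$, and $K\ge2$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\psi(t)=at(1-\beta_1^t)$. By \eqref{eq:G}, $|M_s|\le1-\beta_1^s$, so
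\begin{equation}\label{eq:wup}
|w_{t+1}|\le\kappa\psi(t)\le\kappa a(1-\beta_1)t^2 .
\end{equation}
The choice of $c$ gives $T_*^2\le2^{K/(8bD)}$. For $C$ large, the hypothesis on $K$
gives $192BD\kappa/(p\delta)\le2^{K/(8bD)}$. Since $2^I\ge\frac12\,2^{K/(4bD)}$, we
obtain
\[
p\lambda_I=\frac{2^Ip\delta}{96BD}\,a(1-\beta_1)\ge\kappa a(1-\beta_1)T_*^2 .
\]
Both sides are proportional to $a(1-\beta_1)$, which is why the tuning is irrelevant.
By \eqref{eq:wup} and Lemma~\ref{lem:tail}, for $s\le T_*$ the indicator $\iota_s$ of
the event $\{z^K_s\le0\}\cup\{\Lambda_s<\lambda_I\}$ has conditional mean at least $p$.

Let $K^{13}\le t\le T_*$. There are between $3t/8$ and $t/2$ integers in $(K^2,t/2]$.
By Azuma--Hoeffding, the sum of $\iota_s$ over them is at least $pt/4$, except with
probability $e^{-p^2t/16}\le e^{-K/16}$. Combine this with Lemma~\ref{lem:amp}. Except
with probability $(K+2)T_*e^{-q^2K/8}\le e^{-cK}$,
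\begin{equation}\label{eq:count}
\#\{s\le t/2:\ z^K_s\le0\}\ge pt/4\qquad\text{for all }K^{13}\le t\le T_* .
\end{equation}
We work on this event.

Unroll the momentum and insert the last bound in \eqref{eq:G}. The positive terms are
multiplied by a stepsize of at least $a$, and the negative terms by one of at most
$\kappa a$. Therefore
\[
w_{t+1}\ge\frac a2\sum_{s=1}^t(1-\beta_1^{t+1-s})\mathbf 1\{z^K_s\le0\}
-2\delta\kappa\psi(t).
\]
For $s\le t/2$ we have $1-\beta_1^{t+1-s}\ge1-\beta_1^{t/2}\ge\frac12(1-\beta_1^t)$. By
\eqref{eq:count} and \eqref{eq:par},
\begin{equation}\label{eq:wlow}
w_{t+1}\ge\Big(\frac p{16}-2\delta\kappa\Big)\psi(t)=\frac p{32}\psi(t)
\qquad\text{for all }K^{13}\le t\le T_* .
\end{equation}
Part (a) follows from $F(w)\ge\delta w$ and $\delta p/32\ge\kappa^{-1}K^{-13}$.

For part (b), the derivative $F'(w)=\delta-(1+e^w)^{-1}$ vanishes at
$w_*=\log((1-\delta)/\delta)>2$. Call $w$ \emph{far} if $|w-w_*|\ge1$. Every far point
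has $|F'(w)|\ge\delta/2$. We claim that at least a fraction $1/(2\kappa K^{13})$ of
$w_1,\dots,w_T$ are far. Let $t_1\ge1$ be the least integer with
$\kappa\psi(t_1)\ge w_*-1$. There are three cases.
\begin{itemize}
\item If $T\le2K^{13}$, it is enough that $w_1=0$ is far.
\item If $T\le192\kappa t_1/p$, then $w_1,\dots,w_{t_1}$ are far by \eqref{eq:wup}. The
fraction is at least $p/(192\kappa)$.
\item Otherwise, let $T/2\le t<T$. Since $\psi(t)/t$ is nondecreasing, \eqref{eq:wlow}
gives $w_{t+1}\ge3\kappa\psi(t_1)\ge3(w_*-1)\ge w_*+1$. The fraction is at least
$\frac13$.
\end{itemize}
The event \eqref{eq:count} has probability at least $\frac12$. Hence
$\EE|F'(w_\tau)|^2\ge\delta^2/(16\kappa K^{13})\ge\kappa^{-3}K^{-26}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:key}}\label{app:key}

Under both rules, $\pi^{(k)}=\pi^{(k+1)}\vR$. For a matrix $\vY$ with $n$ rows, define
\[
\|\vY\|_k^2=\sum_v\pi^{(k)}_v\|\vY_v\|^2,\qquad
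Q_k(\vY)=\EE\|(\hR^{(k)}-\vR)\vY\|_{k+1}^2 .
\]
Thus $Q_k$ is a deterministic positive semidefinite quadratic form. Jensen's
inequality and the variance formula for a sample mean give
\begin{equation}\label{eq:Q}
\|\vR\vY\|_{k+1}^2+Q_k(\vY)=\EE\|\hR^{(k)}\vY\|_{k+1}^2\le\|\vY\|_k^2,\qquad
Q_k(\vY)\le\frac1D\|\vY\|_k^2 .
\end{equation}
By Assumption~\ref{as:net} and induction on $k$, each exact embedding and aggregate is
$KL$-Lipschitz in $\theta$. Put
$\Omega=K^2L^2\sum_{t\le T}\EE\|\theta_{t+1}-\theta_t\|^2$.

\begin{lemma}\label{lem:track}
For either rule and $1\le k<K$,
\[
A_k:=\sum_{t=1}^T\EE\big\|\hU^{(k)}_t-\vU^{(k)}(\theta_t)\big\|_{k+1}^2
\le13KJ^2e^{8\gamma K/D}\,\Omega .
\]
\end{lemma}

\begin{proof}
Fix $k$ and write $Q=Q_k$. Define the fresh error, the table error and the drift by
\[
\vE_t=\hH^{(k)}_t-\vH^{(k)}(\theta_t),\qquad
\bE_t=\bH^{(k)}_t-\vH^{(k)}(\theta_t),\qquad
\Psi_t=\vH^{(k)}(\theta_{t+1})-\vH^{(k)}(\theta_t).
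\]
Put $A_0=0$. The layers are nonexpansive and the first layer is exact, so
$\sum_t\EE\|\vE_t\|_k^2\le A_{k-1}$. It suffices to prove
\begin{equation}\label{eq:rec}
A_k\le(1+8\gamma/D)A_{k-1}+13J^2\Omega .
\end{equation}

Both rules have the form
\[
\bE_1=0,\qquad \bE_{t+1}=\vY_t-\Psi_t,\qquad \vY_t=\bE_t+\Gamma_t(\vE_t-\bE_t),
\]
where $\Gamma_t$ is diagonal with entries in $\{0,\gamma\}$. The pair $(\vE_t,\bE_t)$ is
determined by $\cF_t$ and the samples below layer $k$. It is therefore independent of
$(\hR^{(k)}_t,\Gamma_t)$. No independence of $\Psi_t$ will be needed. The error of the
aggregate is $\vR\vE_t+(\hR^{(k)}_t-\vR)(\vE_t-\bE_t)$, so
\begin{equation}\label{eq:split}
A_k=\sum_t\EE\big[\|\vR\vE_t\|_{k+1}^2+Q(\vE_t-\bE_t)\big].
\end{equation}

Fix a row $v$ with $\pi^{(k)}_v>0$, and let $r_v=\EE\,\Gamma_t[v,v]\in(0,1]$. By
convexity and $\|x-y\|^2\le(1+\frac{r_v}2)\|x\|^2+(1+\frac2{r_v})\|y\|^2$,
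\[
\EE\|\bE_{t+1,v}\|^2\le\Big(1-\frac{r_v}2\Big)\EE\|\bE_{t,v}\|^2
+\frac{3r_v}2\EE\|\vE_{t,v}\|^2+\frac3{r_v}\EE\|\Psi_{t,v}\|^2 .
\]
Summing over $t$ gives
$\sum_t\EE\|\bE_{t,v}\|^2\le3\sum_t\EE\|\vE_{t,v}\|^2+6\Omega/r_v^2$. Under both rules
$\sum_v\pi^{(k)}_v/r_v^2\le J^2$. Hence
\begin{equation}\label{eq:diff}
\sum_t\EE\|\vE_t-\bE_t\|_k^2\le8A_{k-1}+12J^2\Omega .
\end{equation}
For rule (O), \eqref{eq:rec} now follows from \eqref{eq:Q}, \eqref{eq:split} and
\eqref{eq:diff}.

For rule (M) we must gain a factor $\gamma$, and we use $Q(\bE_t)$ as an energy. With
$r=1/J$, balance means that $\EE\Gamma_t=r\mathbf I$ and
$\EE\Gamma_t^2=\gamma r\mathbf I$. Let $Q(\cdot,\cdot)$ be the bilinear form of $Q$.
Averaging over $\Gamma_t$ and using \eqref{eq:Q},
\begin{align*}
\EE Q(\vY_t)&\le\EE\Big[Q(\bE_t)+2rQ(\bE_t,\vE_t-\bE_t)
+\frac{\gamma r}D\|\vE_t-\bE_t\|_k^2\Big]\\
&=(1-r)\EE Q(\bE_t)+r\,\EE\Big[Q(\vE_t)-Q(\vE_t-\bE_t)
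+\frac\gamma D\|\vE_t-\bE_t\|_k^2\Big].
\end{align*}
By convexity of $Q$ we also have $(1-r)Q(\bE_{t+1})\le Q(\vY_t)+Q(\Psi_t)/r$. Sum over
$t$. The energy terms telescope, starting from $0$ and ending at a nonnegative value.
After division by $r$ we get
\[
\sum_t\EE Q(\vE_t-\bE_t)\le\sum_t\EE Q(\vE_t)
+\frac\gamma D\sum_t\EE\|\vE_t-\bE_t\|_k^2+J^2\Omega .
\]
Insert this into \eqref{eq:split}. By the first inequality in \eqref{eq:Q}, the terms
$\|\vR\vE_t\|_{k+1}^2+Q(\vE_t)$ contribute at most $A_{k-1}$. Now \eqref{eq:diff} gives
\eqref{eq:rec}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
At iteration $t$, choose $u_K$ uniformly from the minibatch, and then $u_k$ uniformly
from $S^{(k)}_{u_{k+1}}$ for $k=K-1,\dots,1$. By the chain rule, $\vG_t$ is the average,
over this choice of path, of
\begin{equation}\label{eq:path}
\sum_{k=0}^{K-1}\nabla f_{u_K}^\top\;
\partial_u\phi_{K-1,u_K}\cdots\partial_u\phi_{k+1,u_{k+2}}\;
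\partial_\theta\phi_{k,u_{k+1}},
\end{equation}
with all factors evaluated at the CVE arguments. Each term has norm at most $L^2$, so
$\|\vG_t\|\le KL^2$.

Given only $\cF_t$, the path is a random walk with transition matrix $\vR$, started
uniformly on $\cV_\cL$. So if the factors are evaluated at the exact arguments instead,
then \eqref{eq:path} has conditional mean $\nabla F(\theta_t)$. This gives
$\|\nabla F\|\le KL^2$. Each of the $K$ terms has at most $K+1$ factors. At the exact
arguments each factor is $2KL^2$-Lipschitz in $\theta$, and the norms of the others have
product at most $L^2$. So $\nabla F$ is $4K^3L^4$-Lipschitz.

Let $e_j$ be the norm of row $u_{j+1}$ of $\hU^{(j)}_t-\vU^{(j)}(\theta_t)$. Replace the
CVE arguments by the exact ones, one factor at a time. Each term of \eqref{eq:path}
changes by at most $2L^3\sum_{j=1}^{K-1}e_j$. Hence
\[
\|\vb_t\|^2\le4K^3L^6\sum_{j=1}^{K-1}\EE[e_j^2\mid\cF_t].
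\]
The node $u_{j+1}$ is determined by the minibatch and the choices above layer $j$, so it
is independent of $(\theta_t,\hU^{(j)}_t)$. Its law is at most $\chi\pi^{(j+1)}$
entrywise, because this holds at layer $K$ and is preserved by $\vR$. Therefore
$\sum_t\EE e_j^2\le\chi A_j$. Lemma~\ref{lem:track} gives
\[
\sum_t\EE\|\vb_t\|^2\le52\,K^7L^8\chi J^2e^{8\gamma K/D}
\sum_t\EE\|\theta_{t+1}-\theta_t\|^2 ,
\]
and the coefficient is at most $\Xi^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\begin{proof}
Let $\cV'$ be the set of all nodes in case (i) and the set of leaves in case (ii). Put
$N=|\cV'|$ and $\gamma'=\gamma(1-1/N)$. Let $\mu_k$ and $\Sigma'_k$ be the mean and
empirical variance of table $k$ over $\cV'$. Given $\cF_t$, the fresh embedding at layer
$k$ of a node of $\cV'$ has mean $w_t$, and its variance $V_k$ does not depend on the
node. Moreover,
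\begin{equation}\label{eq:Vk}
V_k=\sum_{j\le k-1}\Sigma'_j\quad\text{in case (i)},\qquad
V_k\ge\frac1{32D}\sum_{j\le k-2}\Sigma'_j\quad\text{in case (ii)}.
\end{equation}
Indeed, in case (i) the fresh embedding is $w_t+\sum_{j<k}(\mu_j-\bH^{(j)}_{u_j})$, with
independent uniform nodes $u_j$. In case (ii), Lemma~\ref{lem:struct} applies to any star
with $n\ge D\ge2$, and we use \eqref{eq:var} with $\Sigma_j\ge\frac{n-1}n\Sigma'_j$.

With probability $N/m$, one uniform entry $u\in\cV'$ of table $k$ is changed by
$x=\gamma(\hH^{(k)}_u-\bH^{(k)}_u)$. This changes $\Sigma'_k$ by
$\frac2N(\bH^{(k)}_u-\mu_k)x+\frac1N(1-\frac1N)x^2$. Marking values at the next
iteration by $+$, we obtain
\begin{align*}
\EE[\mu_k^+\mid\cF_t]&=\mu_k+(w_t-\mu_k)/J,\\
\EE[(\Sigma'_k)^+\mid\cF_t]&=\Big(1-\frac{2-\gamma'}J\Big)\Sigma'_k
+\frac{\gamma'}J\big(V_k+(w_t-\mu_k)^2\big).
\end{align*}
Here $J\ge m\ge4$. The first identity gives $\EE(w_t-\mu_k)\to\alpha J$. Put
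$x_k=1+(\alpha J)^{-2}\liminf_t\EE V_k$. The second identity and Jensen's inequality give
\[
\liminf_t\EE\Sigma'_k\ge\frac{\gamma'}{2-\gamma'}\,(\alpha J)^2x_k .
\]
Combine this with \eqref{eq:Vk}. In case (i),
$x_k\ge1+\frac{\gamma'}{2-\gamma'}\sum_{j<k}x_j$, so $x_K\ge(1-\gamma'/2)^{-(K-1)}$.

In case (ii), $\gamma'/(2-\gamma')\ge\gamma/4$, so
$x_k\ge1+\frac\gamma{128D}\sum_{j\le k-2}x_j$. The sequence that satisfies this with
equality is a lower bound for $(x_k)$. It starts with $1,1$, is nondecreasing, and grows
by a factor of at least $1+\frac\gamma{128D}$ every two steps. In both cases $x_K\ge A$,
which is the claim.
\end{proof}

\end{document}
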